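# How Much Can Unlabeled Data Help in Offline Reinforcement Learning? Tight Bounds under State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling reward-free data with zeros lowers the sampling error of offline reinforcement learning (RL) at the price of a reward bias (Yu et al., 2022). A well-specified reward model removes this bias. Can it be removed when only the values can be modeled? We study episodic problems with a known state aggregation that has a bounded number of well-covered cells and represents the Q-function of every policy acting through it. The data are $n\gtrsim\log H$ labeled and $m\ge H^4n^2$ unlabeled trajectories of length $H$, from two known policies with per-state $\chi^2$-divergence at most $\delta\le1$. If the two state marginals agree within a factor $1\pm\kappa$, with $\kappa\le1/2$, and $m\le e^{c\delta H}$, we prove that the minimax regret over arbitrarily large state spaces is of order

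$$
\frac H{\sqrt n}+H\min\Big\{\kappa,\ \Big(\frac{\kappa^2\delta H}{n\log m}\Big)^{1/4},\ \sqrt{\frac Hn}\Big\}.
$$

The three branches are attained by reweighted zero labeling, by a new exponential-time relabeling method, and by discarding the unlabeled data. At fixed shift and fixed small accuracy, $m$ unlabeled trajectories in this range save only a factor $\Theta(\log m)$ of labels. If the unlabeled marginal is only bounded below by $1-\kappa$ times the labeled one, the middle branch disappears. In both cases the regret falls to order $H/\sqrt n$ once $m\ge e^{2\delta H}$.

## 1 Introduction

Offline RL is often applied to a few trajectories with rewards and many without. Yu et al. (2022) proposed unlabeled data sharing (UDS), which assigns reward zero to the latter and trains on everything. Their guarantee has a sampling error that shrinks with the pooled dataset and a reward bias that does not. They observe that the bias is harmless when the two datasets are identically distributed. They also argue that on long horizons, about $H^2$ times more unlabeled data can be worth its bias. Their analysis is tabular, and they suggest that it extends to function approximation with coverage in feature space.

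How far can this trade-off be improved? In a tabular problem the bias is avoidable, since one can estimate the reward at each state. The case for UDS rests on problems where a reward predictor does not generalize although a value function does. There, it is unclear whether the bias belongs to the method or to the problem.

We show that it belongs to the problem. We use the simplest form of function approximation, a state aggregation that represents Q-functions but need not represent rewards. The behavior policies are known and the labeled data cover every cell. Learning from labeled data alone is then easy: regret $\varepsilon H$ takes $\Theta(H/\varepsilon^2)$ trajectories. Polynomially many identically distributed unlabeled trajectories reduce this to $O(\varepsilon^{-2}+\log H)$.

Our main contribution is to determine what remains of this factor of $H$ when the unlabeled data come from another policy. For $n\gtrsim\log H$ and $m$ between $H^4n^2$ and $e^{c\delta H}$, our upper and lower bounds match without logarithmic gaps. If the unlabeled data merely cover the labeled states, no method beats the better of reweighted UDS and no sharing by more than a constant in the worst case. If the marginals are close in both directions, one can do better, but at fixed shift and accuracy the saving is only a factor $\Theta(\log m)$. This holds even when the marginals agree to within one percent at every state.

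## 2 Related Work

**RL with unlabeled data.** UDS builds on conservative Q-learning (CQL; Kumar et al., 2020) and conservative data sharing (Yu et al., 2021). Hu et al. (2023) remove its bias in linear MDPs with a pessimistic reward model. Their bound has a reward term governed by the labeled sample and a dynamics term governed by the pooled sample. Lai et al. (2024) treat kernels, and Zhu et al. (2025) allow more general value classes. These guarantees all rely on a model of the reward. Our lower bounds show that their bias-free form cannot be recovered from value realizability.

**State aggregation.** Our assumption is a version of the $Q^\pi$-irrelevance of Li et al. (2006). Foster et al. (2022) and Jia et al. (2024) show that realizability can leave fully labeled problems intractable. We borrow their devices of hiding latent states among many observations and choosing rewards to enforce realizability. Our labeled problem is tractable, and the difficulty lies in using the second dataset. Chaudhari et al. (2024) fit aggregated models with truncated importance weights for policy evaluation, and our transition estimate follows that idea.

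**Biased auxiliary data.** Rates of the form "the better of no sharing and bias plus pooled error" appear in Cheung and Lyu (2024) and Wu et al. (2026), where the auxiliary data come from a different environment. Here the environment is the same and both policies are known, so the shift can be corrected given enough data. To our knowledge, the resulting dependence on $m$ and the intermediate $n^{-1/4}$ regime are new.

## 3 Preliminaries

**Offline RL.** An episodic MDP has horizon $H\ge2$, finite state and action spaces $\mathcal S,\mathcal A$, step-dependent dynamics, and possibly random rewards in $[0,1]$. Policies are Markov and may depend on the step. The regret of $\pi$ is $J^*-J(\pi)$, where $J$ is the expected total reward.

The learner receives $n$ independent trajectories of $\pi_{\rm L}$ with rewards and $m$ of $\pi_{\rm U}$ without. It knows both policies. Their marginals at step $h$ are $d_h^{\rm L}$ and $d_h^{\rm U}$.

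**Function approximation.** The learner knows a map $\phi:\mathcal S\to\mathcal Z$. We write $z=\phi(s)$ and call a pair $(z,a)$ a *cell*. A policy is *abstract* if it depends on $s$ only through $z$.

**Assumption 3.1.** For every abstract $\pi$, the value $Q_h^\pi(s,a)$ depends only on $h$ and the cell. Moreover, $d_h^{\rm L}(z,a)\ge\nu$ for all $h,z,a$.

This is linear realizability with one-hot features and coverage of every feature direction. By backward induction, some deterministic abstract policy is optimal. We fix $\nu\in(0,1/18]$ and note that $|\mathcal Z||\mathcal A|\le1/\nu$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\nu$. The size of $\mathcal S$ is unrestricted.

**Distributional shift.** Let $\delta\in(0,1]$ and $\kappa\in[0,1/2]$. We bound the action shift in the divergence used by Yu et al. (2022). At every step and state,

$$
D_{\rm CQL}(\pi_{\rm L},\pi_{\rm U})(s)=\sum_a\frac{\pi_{\rm L}(a|s)^2}{\pi_{\rm U}(a|s)}-1\le\delta .
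$$

We call the unlabeled data

- **broad** if $d_h^{\rm U}(s)\ge(1-\kappa)d_h^{\rm L}(s)$ for all $h,s$;
- **matched** if, in addition, $d_h^{\rm U}(s)\le(1+\kappa)d_h^{\rm L}(s)$ for all $h,s$.

Let $R_{\rm broad}$ and $R_{\rm matched}$ be the minimax expected regrets over instances satisfying Assumption 3.1, the bound $\delta$, and the respective condition. The learner knows $\kappa$ and $\delta$. We work with sample sizes

$$
n\ge\frac{32}{\nu}\log\frac H\nu,\qquad m\ge H^4n^2, \tag{1}
$$

and define

$$
B=\frac{\delta H}{\log m}.
$$

Importance weights can correct about $(\log m)/\delta$ consecutive actions before exhausting the unlabeled sample. Thus $B$ counts the stretches of this length in an episode.

## 4 How Much Unlabeled Data Can Help

### 4.1 The Optimal Trade-off between Reward Bias and Sampling Error

**Theorem 4.1 (Minimax regret).** Assume (1). If $B\le1/2$, then $R_{\rm broad}\asymp R_{\rm matched}\asymp H/\sqrt n$. If $B\ge B_0:=2^{14}$, then

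$$
R_{\rm broad}\asymp\frac H{\sqrt n}+H\min\Big\{\kappa,\ \sqrt{\frac Hn}\Big\},
$$

$$
R_{\rm matched}\asymp\frac H{\sqrt n}+H\min\Big\{\underbrace{\kappa}_{\text{reward bias}},\ \underbrace{\Big(\frac{\kappa^2B}{n}\Big)^{1/4}}_{\text{partial correction}},\ \underbrace{\sqrt{\frac Hn}}_{\text{no sharing}}\Big\}.
$$

The proof is completed in Appendix A.7. Solving for $n$ gives the cost in labels.

**Corollary 4.2 (Label complexity).** There is $c=c(\nu)>0$ such that the following holds for $0<\varepsilon\le c\kappa$. Among sample sizes satisfying (1) and $B\ge B_0$, the number of labeled trajectories necessary and sufficient for regret $\varepsilon H$ is of order

$$
\frac H{\varepsilon^2}\quad\text{(broad)},\qquad\qquad
\frac H{\varepsilon^2}\min\Big\{1,\frac{\kappa^2\delta}{\varepsilon^2\log m}\Big\}\quad\text{(matched)}.
$$

We now revisit three situations discussed by Yu et al. (2022).

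**(I) Identically distributed data.** Here $\kappa=0$ and the regret is of order $H/\sqrt n$. Without unlabeled data it is of order $H\min\{1,\sqrt{H/n}\}$ (Appendix A.7). The full benefit of sharing survives function approximation.

**(II) Narrow labeled data and broad unlabeled data.** In the worst case, the learner must pay either the reward bias or the sampling error of the labeled data alone. No reweighting scheme or reward predictor improves this trade-off while $B\ge B_0$.

**(III) Long horizons.** Fix $\kappa,\delta>0$ and a sufficiently small $\varepsilon$, and let $H$ grow. Any polynomial number of unlabeled trajectories leaves the label complexity at $\Omega(H/\log H)$, even with matched marginals. Recovering the rate of case (I) requires $m=e^{\Theta(\delta H)}$.

Table 1 lists an optimal method in each regime.

| Labeled trajectories | Minimax regret | Attained by |
|---|---|---|
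| $n\le B/\kappa^2$ | $H/\sqrt n+\kappa H$ | Balanced UDS |
| $B/\kappa^2\le n\le H^2/(\kappa^2B)$ | $H(\kappa^2B/n)^{1/4}$ | Donor relabeling |
| $n\ge H^2/(\kappa^2B)$ | $\sqrt{H^3/n}$ | No Sharing |

*Table 1: Matched data under (1) and $B\ge B_0$. Boundaries and rates are up to constants.*

### 4.2 Attaining the Bound by Reweighting and Relabeling

Cut the episode into $K=\lceil H/k\rceil\le\lceil2B\rceil$ consecutive blocks of length at most

$$
k=\min\{H,\lceil(\log m)/(2\delta)\rceil\}.
$$

Let $h'$ be the first step of the block containing $h$. An unlabeled transition at step $h$ receives weight

$$
W_h=\prod_{g=h'}^{h}\frac{\pi_{\rm L}(a_g|s_g)}{\pi_{\rm U}(a_g|s_g)} .
$$

Let $\hat d_h(z,a)$ be the average of $W_h\mathbf 1\{(z_h,a_h)=(z,a)\}$ over the unlabeled trajectories. Let $\hat P_h(\cdot|z,a)$ be the corresponding weighted distribution of $z_{h+1}$. Estimates in empty cells take arbitrary valid values. No marginal over $\mathcal S$ is estimated.

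**Balanced UDS** gives the labeled transitions in each cell equal weights totaling $f=n/(n+m)$. It gives the unlabeled ones reward zero and weights proportional to $W_h$, totaling $1-f$. It returns an optimal policy of the weighted empirical MDP on $\mathcal Z$. **No Sharing** solves the empirical MDP on $\mathcal Z$ built from the labeled data alone.

**Theorem 4.3 (Zero labels and no sharing).** Under Assumption 3.1 and (1), No Sharing has expected regret $\lesssim\sqrt{H^3/n}$. For broad data with action shift at most $\delta$, Balanced UDS has expected regret $\lesssim H/\sqrt n+\kappa H\,\mathbf 1\{B>1/2\}$.

To improve on both, we would like to label the unlabeled data with its own mean reward in each cell. For matched data, these means are a reweighted average of labeled rewards, and the same unknown weights apply throughout a block. A few labeled trajectories, which we call donors, therefore suffice to approximate all the corrections in a block.

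**Donor relabeling** takes an integer $1\le j\le n/2$. Write $X_h^i(z,a)=r_h^i\mathbf 1\{(z_h^i,a_h^i)=(z,a)\}$ for labeled trajectory $i$. Let $\bar X_h$ be its average over the first $\lfloor n/2\rfloor$ trajectories.

1. For each sign array $\xi\in\{\pm1\}^{j\times K}$ and each step $h$ in block $\ell$, set
$$
r_h^\xi(z,a)=\operatorname{clip}_{[0,1]}\frac{\bar X_h(z,a)+\frac\kappa j\sum_{i\le j}\xi_{i,\ell}X_h^i(z,a)}{\hat d_h(z,a)} .
$$
2. Compute a deterministic optimal policy $\pi^\xi$ of $(r^\xi,\hat P)$.
3. Return the $\pi^\xi$ with the highest value in the empirical MDP of the remaining labeled trajectories.

**Theorem 4.4 (Donor relabeling).** Under Assumption 3.1 and (1), for matched data with $\kappa>0$ and action shift at most $\delta$, donor relabeling has expected regret

$$
\lesssim\underbrace{\frac{\kappa H}{\sqrt j}}_{\text{remaining bias}}+\underbrace{H\sqrt{\frac{jK}{n}}}_{\text{selection error}} .
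$$

Theorems 4.3 and 4.4 are proved in Appendices A.2 and A.3.

### 4.3 Why Can No Method Do Better?

Two states in one cell can have the same value for different reasons: one pays now, and the other has better prospects. If the datasets mix such states differently, combining the rewards of one with the transitions of the other gives the wrong value. In our instances, the unlabeled mixture exactly cancels the advantage of the better action.

The challenge is to create different mixtures from two similar policies while keeping their marginals close at every step. We use a hidden counter that adds up the actions on a cycle. It starts with a slight excess of mass on one arc, so it stays nearly uniform under either policy. Under $\pi_{\rm L}$ the excess stays in place, and under $\pi_{\rm U}$ it travels half a turn. After order $(\log m)/\delta$ steps, this holds with high probability for every trajectory in both datasets. The construction can be repeated independently about $B$ times, which matches the number of blocks in Theorem 4.4.

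## 5 Discussion

When values generalize and rewards do not, the reward bias in the analysis of UDS can be a statistical necessity. This is consistent with the tabular guarantee of Yu et al. (2022), and it limits how far that guarantee can be improved under function approximation.

The results have several limits. They concern episodic problems, known behavior policies, and a fixed coverage constant. The lower bounds use state spaces much larger than the sample. We do not determine the rate in the window $1/2<B<B_0$, and we have not optimized $B_0$ or the polynomial in (1). Donor relabeling enumerates $2^{jK}$ candidates, and we do not know whether its rate is attainable efficiently.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Chaudhari, S., Deshpande, A., da Silva, B. C., and Thomas, P. S. Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172, 2024.
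- Cheung, W. C. and Lyu, L. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Hu, H., Yang, Y., Zhao, Q., and Zhang, C. The provable benefits of unsupervised data sharing for offline reinforcement learning. *ICLR*, 2023.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- Kumar, A., Zhou, A., Tucker, G., and Levine, S. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.
- Lai, Y.-R., Chang, F.-C., and Wu, P.-Y. Leveraging unlabeled data sharing through kernel function approximation in offline reinforcement learning. arXiv:2408.12307, 2024.
- Li, L., Walsh, T. J., and Littman, M. L. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
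- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Wu, Z., Zheng, R., Zuo, J., Xu, Z., and Kong, F. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
- Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.
- Yu, T., Kumar, A., Chebotar, Y., Hausman, K., Levine, S., and Finn, C. Conservative data sharing for multi-task offline reinforcement learning. *NeurIPS*, 2021.
- Yu, T., Kumar, A., Chebotar, Y., Hausman, K., Finn, C., and Levine, S. How to leverage unlabeled data in offline reinforcement learning. *ICML*, 2022.
- Zhu, J., Zhou, X., Yao, J., Aminian, G., Rivasplata, O., Little, S., Li, L., and Shi, C. Semi-pessimistic reinforcement learning. arXiv:2505.19002, 2025.

## A Proofs

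### A.1 Evaluating Many Policies on the Labeled Data

Let $\hat J(\pi)$ be the return in the empirical MDP on $\mathcal Z$ built from $n$ labeled trajectories. For one policy in a tabular MDP, the rate $H/\sqrt n$ is due to Yin and Wang (2020). We need a uniform bound that holds for $n\ll H$ and when $(z_h)$ is not Markov. The proof uses a pathwise form of the total variance argument (Azar et al., 2013).

**Lemma A.1.** Suppose Assumption 3.1 holds and $n\nu\ge16\log(H/\nu)$. For any fixed set $\Pi$ of deterministic abstract policies,

$$
\mathbb E\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le11H\sqrt{\frac{\log(3|\Pi|)}{n\nu}} .
$$

*Proof.* Divide rewards by $H$, so that values lie in $[0,1]$. Let $E$ be the event that every cell count $n_h(z,a)$ is at least $n\nu/2$. By Chernoff's bound,

$$
\Pr(E^c)\le(H/\nu)e^{-n\nu/8}\le e^{-n\nu/16}\le2/\sqrt{n\nu}.
$$

**A pathwise inequality.** Fix $\pi$, with true values $Q,V$ and with cell occupancy $\hat\mu_h$ in the empirical MDP. On $E$, define

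$$
\omega_{h,i}=\frac{\hat\mu_h(z_h^i,a_h^i)}{n_h(z_h^i,a_h^i)},\qquad Q_{h,i}=Q_h(z_h^i,a_h^i),\qquad e_{h,i}=r_h^i+V_{h+1}(z_{h+1}^i)-Q_{h,i}.
$$

Then $\sum_i\omega_{h,i}=1$, $\omega_{h,i}\le\bar\omega:=2/(n\nu)$, and $|e_{h,i}|\le1$. Since $\pi$ is deterministic, $V_{h+1}(z^i_{h+1})$ under the weights $\omega_{h,\cdot}$ has the same distribution as $Q_{h+1,i}$ under $\omega_{h+1,\cdot}$. Telescoping first moments gives

$$
M_\pi:=\sum_{h,i}\omega_{h,i}e_{h,i}=\hat J(\pi)-\frac1n\sum_iV_1(z_1^i).
$$

Also $(Q_{h,i}+e_{h,i})^2\le V_{h+1}(z_{h+1}^i)^2+2/H$. Telescoping second moments, with $V_{H+1}=0$, gives

$$
\sum_{h,i}\omega_{h,i}\big(2Q_{h,i}e_{h,i}+e_{h,i}^2\big)\le2. \tag{2}
$$

**An exponential moment.** Take $|\lambda|\le1/(8\bar\omega)$ and put $\eta=4\bar\omega\lambda^2$, so that $2\eta\le|\lambda|$. Let $x_{h,i}=\omega_{h,i}(\lambda-2\eta Q_{h,i})e_{h,i}$. Then $|x_{h,i}|\le1/4$ and $x_{h,i}^2\le\eta\,\omega_{h,i}e_{h,i}^2$. By (2), and since $x-x^2\le\log(1+x)$ for $x\ge-1/2$,

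$$
\lambda M_\pi\le2\eta+\sum_{h,i}(x_{h,i}-x_{h,i}^2)\le2\eta+\sum_{h,i}\log(1+x_{h,i})\quad\text{on }E.
$$

Extend the definition off $E$ by setting $x_{h,i}=0$ from the first step with a deficient count onward. Condition on all trajectories up to their states and actions at step $h$. The coefficients of the $e_{h,i}$ are then fixed. The $e_{h,i}$ are independent, and they have mean zero by Assumption 3.1. Hence $\mathbb E\prod_{h,i}(1+x_{h,i})=1$, and

$$
\mathbb E\big[\mathbf 1_Ee^{\lambda M_\pi}\big]\le e^{8\bar\omega\lambda^2}.
$$

**Taking the maximum.** Put $\Lambda=\log(3|\Pi|)$. For admissible $\lambda>0$, Jensen's inequality and a sum over policies and signs give

$$
\mathbb E\big[\mathbf 1_E\max_\pi|M_\pi|\big]\le\Lambda/\lambda+8\bar\omega\lambda .
$$

The choice $\lambda=\sqrt{\Lambda/(8\bar\omega)}$ gives $8\sqrt{\Lambda/(n\nu)}$. If this $\lambda$ is inadmissible, that bound exceeds $1$ and holds trivially. The empirical initial distribution has expected $\ell_1$ error at most $\sqrt{|\mathcal Z|/n}\le1/\sqrt{n\nu}$. Adding this and $\Pr(E^c)$ proves the lemma. ∎

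### A.2 Zero Labels and No Sharing: Proof of Theorem 4.3

No Sharing maximizes $\hat J$ over all deterministic abstract policies. There are at most $e^{H/\nu}$ of them, so Lemma A.1 gives the first claim.

**The reweighted law.** For a function $X\in[0,1]$ of the transition at step $h$, including its reward, define

$$
\tilde{\mathbb E}X:=\mathbb E_{\rm U}[W_hX]=\sum_sd_{h'}^{\rm U}(s)\,\mathbb E_{\rm L}[X\mid s_{h'}=s]. \tag{3}
$$

The last expectation refers to running $\pi_{\rm L}$ from $s$. For broad data, $d^{\rm U}_{h'}$ is a mixture that gives weight $1-\kappa$ to $d^{\rm L}_{h'}$. Therefore

$$
\tilde{\mathbb E}X\ge\tfrac12\mathbb E_{\rm L}X,\qquad|\tilde{\mathbb E}X-\mathbb E_{\rm L}X|\le\kappa .
$$

If $B\le1/2$, there is one block, so $h'=1$ and $\tilde{\mathbb E}=\mathbb E_{\rm L}$.

Let $\tilde r_h$ and $\tilde P_h$ be the mean reward and the law of $z_{h+1}$ in each cell under (3). Averaging the Bellman equation within a cell shows that every abstract policy has its true values in $(\tilde r,\tilde P)$. Now let $\pi'$ be optimal, from every state, for a model $(r',P')$ on $\mathcal Z$. Backward induction on the difference of values gives

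$$
J^*-J(\pi')\le2\sum_h\Big(\|r_h'-\tilde r_h\|_\infty+H\max_{z,a}\|(P_h'-\tilde P_h)(\cdot|z,a)\|_1\Big). \tag{4}
$$

**Estimating ratios.** Let $0\le u_0\le v_0$ with $v_0>0$, and let $u\in\mathbb R$ and $v\ge0$. Then

$$
\Big|\operatorname{clip}_{[0,1]}\frac uv-\frac{u_0}{v_0}\Big|\le\frac{|u-u_0|+2|v-v_0|}{v_0}, \tag{5}
$$

where the clipped ratio is arbitrary in $[0,1]$ if $v=0$. Indeed, the left side times $v$ is at most $|u-u_0|+|v-v_0|$. Replacing this factor $v$ by $v_0$ adds at most $|v-v_0|$. We use (5) with $v_0\ge\nu/2$ the mass of a cell under (3), and we bound maxima over cells by sums.

**Transitions.** Conditioning step by step gives $\mathbb E_{\rm U}W_h^2\le(1+\delta)^k\le e\sqrt m$. Each weighted frequency therefore has expected absolute error at most $\sqrt e\,m^{-1/4}\le\sqrt e/(H\sqrt n)$. By (5),

$$
\mathbb E\max_{z,a}\|(\hat P_h-\tilde P_h)(\cdot|z,a)\|_1\lesssim\frac1{H\sqrt n}. \tag{6}
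$$

**Balanced UDS.** Let $(\hat r^{\rm L},\hat P^{\rm L})$ be the labeled empirical model. Balanced UDS solves the model with reward $f\hat r^{\rm L}$ and kernel $P'=f\hat P^{\rm L}+(1-f)\hat P$. Its policy is also optimal for $(\hat r^{\rm L},P')$. Since $f\le1/(H\sqrt n)$, the kernel $P'$ also satisfies (6). By (5),

$$
\mathbb E\|\hat r_h^{\rm L}-\tilde r_h\|_\infty\lesssim n^{-1/2}+\kappa\mathbf 1\{B>1/2\}.
$$

Substituting into (4) completes the proof. ∎

### A.3 Donor Relabeling: Proof of Theorem 4.4

We exhibit a good candidate by drawing its signs at random, as in Maurey's empirical method (Pisier, 1981). For block $\ell$ with first step $h'$, draw $\xi_{i,\ell}\in\{\pm1\}$ independently given the data, with mean

$$
\frac1\kappa\Big(\frac{d_{h'}^{\rm U}(s_{h'}^i)}{d_{h'}^{\rm L}(s_{h'}^i)}-1\Big).
$$

This lies in $[-1,1]$ because the data are matched. For $h$ in this block, the Markov property and (3) give

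$$
\mathbb E[\kappa\,\xi_{i,\ell}X_h^i(z,a)]=\tilde{\mathbb E}X_h(z,a)-\mathbb E_{\rm L}X_h(z,a).
$$

These terms are independent over $i$ and bounded by $\kappa$. The numerator of $r_h^\xi$ therefore estimates $\tilde{\mathbb E}X_h(z,a)$ with expected absolute error at most $\lfloor n/2\rfloor^{-1/2}+\kappa/\sqrt j$. By (4)–(6),

$$
\mathbb E\big[J^*-\max_\xi J(\pi^\xi)\big]\lesssim H/\sqrt n+\kappa H/\sqrt j .
$$

There are at most $2^{jK}$ candidates, and they are independent of the remaining $\lceil n/2\rceil$ labeled trajectories. By Lemma A.1, selection adds expected regret $\lesssim H\sqrt{jK/n}$, which also absorbs $H/\sqrt n$. ∎

### A.4 A Template for Hard Instances

**The MDP.** Let $\mathcal A=\{\pm1\}$ and $\mathcal Z=\{\text{live},\text{good},\text{bad}\}$, with $z_1$ uniform. Good and bad are absorbing and pay $1$ and $0$ per step. A live state carries a latent variable $y$ in a finite set $\mathcal Y$, whose dynamics we specify later. In absorbing states $y$ takes a dummy value.

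Choose functions $g_h:\mathcal Y\to[-1,1]$ and numbers $\beta_h\in[-1/2,1/2]$. Put

$$
x_h=\frac{g_h(y)+\beta_h}{2},\qquad c_h=\frac{H-h}{4H}.
$$

Action $a$ in a live state pays $1/2-a\,c_hg_h(y)$. It leads to good with probability $(1+ax_h)/(2H)$ and to bad with probability $(1-ax_h)/(2H)$. Otherwise the state stays live.

The exit probability is always $1/H$, so the probability of being live is at least $1/9$ at every step. For abstract $\pi$, backward induction gives

$$
Q_h^\pi((\text{live},y),a)=\frac12+\frac{H-h}{2H}+\Big(1-\frac1H\Big)V_{h+1}^\pi(\text{live})+a\,c_h\beta_h. \tag{7}
$$

The terms in $g_h$ have cancelled. Assumption 3.1 thus holds whenever the labeled action is uniform given $z$.

**Hiding the latent variable.** The *visible part* of a state consists of $z$ and, in Appendix A.5, an independent cue. The behavior policies use only this part. We replace $y$ in the state by a tag $\Gamma_h(y,i)$, where $i$ is a fresh uniform index in $[N]$ and $\Gamma_h:\mathcal Y\times[N]\to[|\mathcal Y|N]$ is a bijection. Every fixed choice of bijections gives an MDP with the same values and marginal ratios.

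Draw the bijections independently and uniformly. Consider the $n+m$ data trajectories and one evaluation trajectory of the learned policy. Except with probability $H(n+m+1)^2/N$, their indices are distinct at every step. Given distinct indices, each newly revealed tag is uniform among the unused tags of its step, whatever the latent value and the past.

The tags can then be generated as internal randomness of the learner. Letting $N\to\infty$, it suffices to prove Bayes lower bounds for *blind* learners. These see only visible parts, actions and labeled rewards, and they output policies of the visible part.

**Lemma A.2.** Consider template instances indexed by sign vectors $b$, with common behavior policies. Suppose that on a set $\mathcal H\subseteq[1,H/2]$ of steps,

$$
\beta_h=\sum_tb_tv_t(h),\qquad\sum_tv_t(h)^2=\Delta^2,
$$

where the vectors $v_t\in\mathbb R^{\mathcal H}$ are orthogonal. Suppose also that flipping any one sign changes the law of the blind data by at most $1/12$ in total variation. Then, for uniform $b$, every blind learner has expected regret at least $|\mathcal H|\Delta/250$.

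*Proof.* This is a variant of Assouad's argument. Let $\alpha_h\in[-1,1]$ be the learned policy's mean action in live states. By (7) and the performance difference identity, and since $c_h\ge1/8$ on $\mathcal H$, the regret is at least

$$
\frac1{72}\sum_{h\in\mathcal H}(|\beta_h|-\alpha_h\beta_h).
$$

We have $\mathbb E\beta_h^2=\Delta^2$ and $\mathbb E\beta_h^4\le3\Delta^4$, so Hölder's inequality gives $\mathbb E|\beta_h|\ge\Delta/\sqrt3$.

Let $\bar b_t$ be the posterior mean of $b_t$. Then $\mathbb E|\bar b_t|$ is the total variation between the data laws given $b_t=1$ and $b_t=-1$. Hence $\mathbb E\bar b_t^2\le1/12$. By Cauchy–Schwarz and orthogonality,

$$
\mathbb E\sum_{h\in\mathcal H}\alpha_h\beta_h=\mathbb E\Big\langle\alpha,\sum_t\bar b_tv_t\Big\rangle\le\Big(\frac{|\mathcal H|}{12}\sum_t\|v_t\|_2^2\Big)^{1/2}=\frac{|\mathcal H|\Delta}{\sqrt{12}} .
$$

The expected regret is therefore at least $|\mathcal H|\Delta/(72\sqrt{12})\ge|\mathcal H|\Delta/250$. ∎

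**Information in the exit.** In both constructions, we can draw a trajectory's cues, actions and latent variables in advance, as if it never exited. Its exit time is independent of them. The only remaining randomness is one coin, which decides between good and bad.

Suppose a sign flip changes $x_h$ by at most $D$ on at most $k$ steps and otherwise leaves the law of a labeled trajectory unchanged. The exit falls on those steps with probability at most $k/H$. Since $|x_h|\le3/4$, the KL divergence between the two exit coins is at most $D^2/(1-9/16)\le4D^2$. By Pinsker's inequality, the labeled datasets satisfy

$$
\mathrm{TV}\le D\sqrt{2nk/H}. \tag{8}
$$

### A.5 Lower Bound for Broad Data

Assume (1) and $B\ge B_0$, so in particular $H\ge4$. Put $k=\lfloor H/4\rfloor\ge H/8$ and $p=\min\{\kappa,\sqrt{H/n}/40\}$.

**Construction.** Every state shows a fresh uniform cue in $\{\pm1\}$, which $\phi$ ignores. The labeled policy plays the cue. The unlabeled policy plays its opposite with probability $\delta/2$, so $D_{\rm CQL}=(1-\delta/2)^{-1}-1\le\delta$.

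The latent bit $y$ starts at $0$. During the first $k$ steps, it is redrawn from $\mathrm{Bernoulli}(p)$ whenever the action differs from the cue. It is frozen afterwards. On $\mathcal H=\{k+1,\dots,2k\}$, set

$$
g_h(y)=-b_hy,\qquad\beta_h=p\,b_h,
$$

and set $g_h=\beta_h=0$ elsewhere.

**Marginals.** Under either policy, $a_h$ is uniform and independent of $(z_h,y_h)$. Hence $z_h$ has the same law under both. In live states, $y=0$ always under $\pi_{\rm L}$, and with probability at least $1-p$ under $\pi_{\rm U}$. The data are therefore broad.

**Indistinguishability.** The probability that some unlabeled trajectory follows all of its first $k$ cues is at most

$$
me^{-\delta k/2}\le m^{1-B/16}\le1/24 .
$$

The law of the cues and actions does not depend on $b$. Condition on them, outside this event. Each unlabeled trajectory then has $y\sim\mathrm{Bernoulli}(p)$ on $\mathcal H$, so $x_h$ has mean zero and its exit coin is fair. The blind unlabeled data are thus independent of $b$.

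Labeled trajectories have $y=0$ and live rewards $1/2$. A sign flip changes $x_h$ by $p$ at one step, so (8) is at most $1/24$. The total variation is therefore at most $1/12$ overall. Lemma A.2 with $\Delta=p$ yields

$$
R_{\rm broad}\gtrsim H\min\{\kappa,\sqrt{H/n}\}.
$$

### A.6 Lower Bound for Matched Data

Assume (1) and $B\ge B_0$. Let $k$ be the least power of two that is at least $1536(\log m)/\delta$. Then $k\le3072H/B\le H/4$. Put

$$
w=\lfloor k\sqrt\delta/8\rfloor\ge k\sqrt\delta/16,\qquad\sigma=\sqrt{H/(nk)} .
$$

For an integer $j\in[1,k]$ chosen below, put $p=\min\{\kappa,j\sigma\}/40$. Let $u_1,\dots,u_j\in\{\pm1\}^k$ be distinct rows of a Hadamard matrix.

**Policies.** Both policies ignore the state. Their actions have mean $0$ under $\pi_{\rm L}$ and mean $\rho=4w/k\le\sqrt\delta/2$ under $\pi_{\rm U}$. Thus $D_{\rm CQL}=\rho^2/(1-\rho^2)\le\delta$.

**Construction.** The episode begins with $\lfloor H/(4k)\rfloor$ rounds. Each has $k$ counting steps followed by $k$ active steps. Let $\mathcal H$ be the set of active steps, so that $|\mathcal H|\ge H/8$. Round $\ell$ has its own signs $b_{\ell,1},\dots,b_{\ell,j}$ and uses fresh randomness as follows.

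1. The latent variable starts as a counter $\theta\in\mathbb Z_{8w}$. It is uniform on $\{w,\dots,3w-1\}$ with probability $p$, and uniform on the whole cycle otherwise. Each counting action is added to it.
2. After the $k$-th addition, let $\psi=-1$ if $\theta\in\{0,\dots,4w-1\}$ and $\psi=1$ otherwise. Replace the counter by a pair $(t,\tau)$. Here $t$ is uniform on $[j]$, and $\tau\in\{\pm1\}$ has conditional mean $-b_{\ell,t}(\psi+p)/2$.
3. Keep $(t,\tau)$ during the active steps. Indexing the coordinates of the Hadamard rows by these steps, set
$$
g_h(t,\tau)=\tau u_t(h),\qquad\beta_h=\frac pj\sum_{t'\le j}b_{\ell,t'}u_{t'}(h).
$$

Set $g_h=\beta_h=0$ outside $\mathcal H$. This has the form required by Lemma A.2, with $\Delta=p/\sqrt j$.

**Marginals.** Condition on any action sequence. The counter's density relative to uniform lies in $[1-p,1+3p]$. The uniform component contributes zero to $\mathbb E\psi$, so $|\mathbb E\psi|\le p$. Hence the density of $(t,\tau)$ relative to uniform lies in $[1-p,1+p]$.

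It follows that $|\mathbb Ex_h|\le p$. The probabilities of good and bad are thus within a factor $1\pm p$ of their values under fair exit coins. Averaging over actions, the two marginals have the same support, and on it

$$
1-5p\le\frac{1-p}{1+3p}\le\frac{d_h^{\rm U}(s)}{d_h^{\rm L}(s)}\le\frac{1+3p}{1-p}\le1+5p .
$$

Since $5p\le\kappa$, the data are matched.

**Typical actions.** In each round, the sum of the counting actions has mean $0$ under $\pi_{\rm L}$ and $4w$ under $\pi_{\rm U}$. By Hoeffding's inequality, it is farther than $w$ from its mean with probability at most

$$
2e^{-w^2/(2k)}\le2e^{-k\delta/512}\le2m^{-3}.
$$

The probability that this happens anywhere in the data is at most $4H/m^2\le1/24$. The law of the actions does not depend on $b$. Condition on all actions, outside this event.

**Unlabeled trajectories.** The sum lies in $[3w,5w]$, so the arc $\{w,\dots,3w-1\}$ ends inside $\{4w,\dots,8w-1\}$. Hence $\mathbb E\psi=p$ and $\mathbb E[\tau\mid t]=-p\,b_{\ell,t}$. This gives $\mathbb Eg_h=-\beta_h$ and $\mathbb Ex_h=0$ at every step. A trajectory has at most one exit coin, and that coin is fair. The blind unlabeled data are therefore independent of $b$.

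**Labeled trajectories.** The sum lies in $[-w,w]$, so the arc ends inside $\{0,\dots,4w-1\}$ and $\mathbb E\psi=-p$. The pairs $(t,\tau)$ are therefore uniform and independent across rounds, for every $b$.

Reveal these pairs to the learner. Together with the actions they determine the live rewards, so only the exit coin depends on $b$. Flipping one sign changes $x_h$ by $p/j$ on $k$ steps. By (8), the total variation is at most

$$
\frac pj\cdot\frac{\sqrt2}{\sigma}\le\frac{\sqrt2}{40}<\frac1{24}.
$$

Adding the probability of atypical actions gives at most $1/12$.

**Choosing $j$.** Lemma A.2 now yields

$$
R_{\rm matched}\gtrsim H\min\{\kappa/\sqrt j,\ \sigma\sqrt j\}.
$$

- If $\kappa<\sigma$, take $j=1$. The minimum is $\kappa$.
- If $\sigma\le\kappa\le k\sigma$, take $j=\lfloor\kappa/\sigma\rfloor$. The minimum is at least $\sqrt{\kappa\sigma/2}$.
- If $\kappa>k\sigma$, take $j=k$. The minimum is $\sqrt{H/n}$.

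Since $\sigma^2\ge B/(3072n)$, we conclude that

$$
R_{\rm matched}\gtrsim H\min\big\{\kappa,\ (\kappa^2B/n)^{1/4},\ \sqrt{H/n}\big\}.
$$

### A.7 Putting It Together: Proof of Theorem 4.1

**Lower bounds.** It remains to prove the term $H/\sqrt n$, for every $B$. Take one state, uniform behavior policies on $\{\pm1\}$, and Bernoulli rewards with mean $1/2+ab_h\Delta$, where $\Delta=1/(8\sqrt n)$. This instance is matched for every $\kappa$ and $\delta$, and its unlabeled data are independent of $b$.

Flipping $b_h$ gives KL divergence at most $64n\Delta^2/3=1/3$, and hence total variation at most $1/2$. For uniform $b$, any learner therefore picks the wrong action at each step with probability at least $1/4$. Each such mistake costs $2\Delta$, so the regret is at least $H/(16\sqrt n)$. With Appendices A.5 and A.6, this proves all the lower bounds.

**Upper bounds.** The learner knows the parameters and can use the method with the best guarantee. Theorem 4.3 gives the bound for $B\le1/2$, the bound for broad data, and the outer branches for matched data.

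For the middle branch, note that $K\le3B$ when $B\ge B_0$. If $\kappa\sqrt{n/K}<1$, then $\kappa\le(\kappa^2K/n)^{1/4}$ and Balanced UDS suffices. Otherwise take $j=\lceil\kappa\sqrt{n/K}\rceil\le\sqrt n$ in Theorem 4.4. Both terms there are $\lesssim H(\kappa^2B/n)^{1/4}$. ∎

**The rate without unlabeled data.** For $m=0$, use the template with uniform policies, $g_h=0$, and $\beta_h=p\,b_h$ for $h\le H/2$, where $p=\min\{1/2,\sqrt{H/n}/40\}$. Lemma A.2 and (8) give regret $\gtrsim H\min\{1,\sqrt{H/n}\}$. No Sharing attains this for $n$ as in (1), which justifies the comparison in Sections 1 and 4.1.
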